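# Semilocal and Global Convergence of High-Order Interpolatory Iterations in the Complex Plane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the interpolatory iteration of order $n$ for one complex analytic equation, where each step goes to an exact nearest zero of the Taylor polynomial of degree $n-1$. For all sufficiently large $n$ we prove convergence under a growth condition on the $n$-th derivative alone, imposed on a disc whose radius is a fixed multiple of the first step. As a consequence, there is a $\delta>0$ such that, for large $n$, the iteration converges for every polynomial of degree at most $(1+\delta)n$, from every point at which the first step is defined. In the other direction, if $c>2/\sqrt3$ and $n$ is large, attracting cycles occur in degree at most $cn$. The constant $\delta$ and the lower bounds on $n$ are not computed.

**RESUMEN**

Estudiamos la iteración interpolatoria de orden $n$ para una ecuación analítica compleja, eligiendo en cada paso un cero exacto más cercano del polinomio de Taylor. Para $n$ grande probamos su convergencia bajo una condición de crecimiento sobre la derivada $n$-ésima. En particular, existe $\delta>0$ tal que, para $n$ grande, la iteración converge para todo polinomio de grado a lo sumo $(1+\delta)n$, siempre que el primer paso esté definido. Si $c>2/\sqrt3$ y $n$ es grande, existen ciclos atractores en grado a lo sumo $cn$.

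**Key words and phrases:** *interpolatory iteration, global convergence, semilocal convergence, Taylor polynomial, subharmonic function, attracting cycle.*

**Math. Subj. Class.:** *65H05, 65H04, 30C15, 31A05.*

## 1 Introduction

Let $F$ be analytic on an open convex set $D\subseteq\mathbb C$. We seek a solution $\alpha$, not necessarily simple, of
$$F(x)=0. \tag{1.1}$$
For $n\ge2$ and $x\in D$ put
$$w_x(z)=\sum_{j=0}^{n-1}\frac{F^{(j)}(x)}{j!}(z-x)^j. \tag{1.2}$$
Let $r(x)$ be the distance from $x$ to the zero set of $w_x$, with $r(x)=\infty$ if $w_x$ is a nonzero constant. Write $w_i=w_{x_i}$ and $r_i=r(x_i)$. The interpolatory iteration $I_n$ is given by
$$w_i(x_{i+1})=0,\qquad |x_{i+1}-x_i|=r_i\qquad(i\ge0), \tag{1.3}$$
with ties broken arbitrarily. Thus $I_2$ is Newton's method and $I_3$ is Cauchy's method. The interpolatory Newton method $IN_n$ replaces the exact solution of $w_i=0$ by $\lceil\log_2n\rceil$ Newton steps.

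Traub and Woźniakowski [10], [11] analysed these methods in Banach spaces, and Argyros [1] sharpened their estimates. They obtain a "type of global convergence": for suitable analytic operators, the radius of the convergence ball about a simple zero is comparable to the radius of analyticity. These results still require a starting point in such a ball.

We ask when the convergence is global in the literal sense. A polynomial of degree less than $n$ is solved in one step. *By how much may the degree exceed that of the Taylor polynomial before the starting point begins to matter?*

Some restriction is necessary. Wasilkowski [12] showed that no stationary iteration using linear information converges globally for all analytic functions with simple zeros. McMullen [6] ruled out generally convergent rational iterations for polynomials of degree at least four, whereas Shub and Smale [8] obtained general convergence by allowing complex conjugation. Kneisl [5] explored the dynamics of $I_3$ in low degree. Since (1.3) is not rational for $n\ge3$, McMullen's theorem does not decide our question.

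Let $d_n$ be the largest $d$ such that (1.3) converges to a zero for every polynomial of degree at most $d$ and every $x_0$ with $r_0<\infty$. We prove
$$1<\liminf_{n\to\infty}\frac{d_n}{n}\le\limsup_{n\to\infty}\frac{d_n}{n}\le\frac2{\sqrt3}=1.1547\ldots \tag{1.4}$$
So, for large $n$, a fixed proportion of the Taylor coefficients can be discarded at every step without losing convergence from any admissible starting point. Failure nevertheless occurs well below degree $2n-1$, where Hermite interpolation immediately produces cycles. We do not determine the exact asymptotics of $d_n$.

The lower bound follows from a semilocal theorem for analytic functions. Its proof uses subharmonic limits of $n^{-1}\log|F|$. The way we treat linear relations between functions through such limits is that of Eremenko and Sodin [2]. Tao [9] uses a similar compactness strategy for polynomials of high degree.

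## 2 Semilocal Convergence Analysis of Method (1.3)

Let $U(x,t)$ and $U^0(x,t)$ denote the closed and open discs with centre $x$ and radius $t$. Set
$$M(x,t)=\max_{z\in U(x,t)}\frac{|F^{(n)}(z)|}{n!}.$$
For $\Lambda\ge1$, we say that $x$ satisfies *condition* $C(\Lambda,\varepsilon)$ if $0<r(x)<\infty$, $U(x,\Lambda r(x))\subset D$, and
$$M(x,\Lambda r(x))\le e^{\varepsilon n}M(x,r(x)). \tag{2.1}$$
By Taylor's formula, the remainder $R_i=F-w_i$ satisfies
$$|R_i(z)|\le |z-x_i|^n\max_{[x_i,z]}\frac{|F^{(n)}|}{n!},\qquad F(x_{i+1})=R_i(x_{i+1}). \tag{2.2}$$

Our main result is the following.

**Theorem 2.1.** *There are absolute constants $\varepsilon>0$, $\Lambda>B>1$ and positive integers $n_0,J$ with the following property. If $n\ge n_0$ and $x_0$ satisfies $C(\Lambda,\varepsilon)$, then the sequence (1.3) is well defined, stays in $U(x_0,Br_0)$, and converges to a zero $\alpha$ of $F$. Moreover,*
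$$|x_i-\alpha|\le B\,2^{-\lfloor i/J\rfloor}|x_1-x_0|\qquad(i\ge0). \tag{2.3}$$

If $F^{(n)}\equiv0$, then $x_1$ is a zero. We exclude this case in the rest of the section. We first show that (2.1) passes to nearby points, however short their steps are.

**Lemma 2.2.** *Let $x_0$ satisfy $C(\Lambda,\varepsilon)$. Suppose that $|x-x_0|\le Br_0$, $0<r(x)\le Br_0$, $\Lambda'\ge1$ and $B+\Lambda'(B+1)\le\Lambda$. Then $x$ satisfies $C(\Lambda',\varepsilon)$.*

*Proof.* By Hadamard's three circles theorem, $M(x,\Lambda't)/M(x,t)$ is nondecreasing in $t$. For $t=(B+1)r_0\ge r(x)$ we have
$$U(x_0,r_0)\subset U(x,t)\subset U(x,\Lambda't)\subset U(x_0,\Lambda r_0).$$
Hence the ratio is at most $e^{\varepsilon n}$. ∎

We now pass to the limit $n\to\infty$. Consider a sequence of functions $F$ and orbits $\{x_j\}$, indexed by $\nu$, which we usually suppress. Assume that $n\to\infty$ and that $x_0$ satisfies $C(\Lambda_\nu,\varepsilon_\nu)$, where $\Lambda_\nu\to\infty$ and $\varepsilon_\nu\to0$. An affine change of variable and multiplication of $F$ by a constant give
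$$x_0=0,\qquad r_0=1,\qquad M(0,1)=1. \tag{2.4}$$
We call this a *limit orbit of length* $m$, $1\le m\le\infty$, if for each integer $0\le j\le m$ the point $x_j$ is defined for large $\nu$, and
$$x_j\to\xi_j\in\mathbb C,\qquad r_j\to\rho_j\in(0,\infty].$$
For $j<m$ we have $\rho_j=|\xi_{j+1}-\xi_j|$. Put
$$\Delta_j=U^0(\xi_j,\rho_j),\qquad \ell_j(z)=\log|z-\xi_j|,$$
$$Lf=\frac1n\log|f|,\qquad \kappa(v)=\limsup_{z\to\infty}\,(v(z)-\log|z|).$$

We use the following compactness theorem [4, Theorem 4.1.9]. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. Along that subsequence, $\limsup\max_Kv_\nu\le\max_Kv$ for each compact $K$.

We may also assume convergence almost everywhere. Where the functions are harmonic, the convergence is locally uniform. Recall that an inequality between subharmonic functions which holds almost everywhere holds everywhere.

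**Lemma 2.3.** *For a limit orbit we may pass to a subsequence along which*
$$LF\to u,\qquad Lw_j\to u_j,\qquad LR_j\to\ell_j.$$
*The limits are subharmonic in $\mathbb C$, except that $u_0\equiv-\infty$ is allowed. They have the following properties.*

*(a) Suppose that $f^{(n)}=F^{(n)}$, that $Lf$ is locally uniformly bounded above, and that $Lf\to v$. Then $\kappa(v)\ge0$. If also $v\le\ell_j$ near infinity, then $v=\ell_j$ near infinity.*

*(b) Each of $u,u_j,\ell_j$ is at most the maximum of the other two. Thus, on an open set where two of them differ almost everywhere, the third is their maximum.*

*(c) The function $u_j$ is harmonic in $\Delta_j$, unless $u_j\equiv-\infty$. We have $u=\max(u_j,\ell_j)$ in $\Delta_j$, and $u\ge\log\rho_j$ on $\partial\Delta_j$.*

*(d) For $j\ge1$ we have $u(\xi_j)=u_j(\xi_j)=\log\rho_{j-1}$ and*
$$u_j(z)\le\log\rho_{j-1}+\log\Big(1+\frac{|z-\xi_j|}{\rho_j}\Big)\qquad(z\in\mathbb C). \tag{2.5}$$

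*Proof.* We begin with (a). Cauchy's estimate and (2.4) give $\max_{|z|=t+1}|f|\ge t^n$ for each fixed $t>0$ and large $\nu$. Therefore $v\not\equiv-\infty$ and $\max_{|z|=t+1}v\ge\log t$, so $\kappa(v)\ge0$. If $v\le\ell_j$ near infinity, then $v-\ell_j$ extends subharmonically to infinity, with value $\kappa(v)$ there. It vanishes near infinity by the maximum principle.

By (2.1), (2.2) and (2.4), the subharmonic functions $L\big(R_j/(z-x_j)^n\big)$ are at most $\varepsilon_\nu$ on $U(0,\Lambda_\nu)$. By Liouville's theorem, each of their subsequential limits is a constant in $[-\infty,0]$. Part (a), applied to $f=R_j$, shows that this constant is $0$. Thus $LR_j\to\ell_j$.

For $j\ge1$, factoring $w_j$ and using (2.2) gives
$$|w_j(z)|\le|F(x_j)|\Big(1+\frac{|z-x_j|}{r_j}\Big)^{n-1}
\le e^{\varepsilon_\nu n}r_{j-1}^n\Big(1+\frac{|z-x_j|}{r_j}\Big)^{n-1}.$$
Since $F=w_1+R_1$ and $w_0=F-R_0$, all the sequences in question are locally uniformly bounded above. We extract their limits, and (2.5) follows. Part (a) gives $u\not\equiv-\infty$. Part (b) follows from $F=w_j+R_j$ and the triangle inequality.

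The polynomial $w_j$ has no zeros in $U^0(x_j,r_j)$. Hence $u_j$ is harmonic in $\Delta_j$ or identically $-\infty$. In either case $u_j\ne\ell_j$ almost everywhere in $\Delta_j$, because $\ell_j$ is harmonic except for its singularity at $\xi_j$. Now (b) gives $u=\max(u_j,\ell_j)$ there. Upper semicontinuity gives the boundary inequality in (c).

Finally, for $j\ge1$ we have $\xi_j\in\partial\Delta_{j-1}$, so $u_j(\xi_j)=u(\xi_j)\ge\log\rho_{j-1}$. The reverse inequality follows from (2.5). ∎

The next lemma shows that a step can be longer than its predecessor only if the step before those two was also long.

**Lemma 2.4.** *Suppose that $a=\rho_{j-1}<\rho_j=b$ in a limit orbit. Then $b\le2a$. Moreover,*
$$\rho_{k-2}\ge\frac{a+b}{2}\qquad\text{whenever }k\ge2\text{ and }\xi_k=\xi_j. \tag{2.6}$$

*Proof.* Take any $k\ge1$ with $\xi_k=\xi_j$, for example $k=j$. Lemma 2.3(d) gives $\rho_{k-1}=a$, so $\xi_{k-1}\in\Delta_j$. On the convex open set $G=\Delta_{k-1}\cap\Delta_j$ we have
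$$\max(u_j,\ell_j)=u=\max(u_{k-1},\ell_{k-1}). \tag{2.7}$$
Near $\xi_j$ the left side is $u_j$. Since $u_j$ is harmonic at $\xi_{k-1}$, it differs from $\ell_{k-1}$ almost everywhere in $\Delta_j$. Hence $u_j=u_{k-1}$ on a nonempty open subset of $G$, and therefore throughout $G$.

At a point of $G$ where $u_j<\ell_j$, equation (2.7) now forces $\ell_j=\ell_{k-1}$. Such points form an open set contained in a line, so there are none.

Put $z(t)=\xi_j+t(\xi_{k-1}-\xi_j)/a$. The preceding conclusion and (2.5) give
$$\log t\le u_j(z(t))\le\log a+\log(1+t/b)\qquad(0<t<\min(2a,b)). \tag{2.8}$$
If $b>2a$, including $b=\infty$, letting $t\to2a$ gives a contradiction. Thus $b\le2a$.

We next use the observation behind Rivlin's inequality [7]:
$$\operatorname{Re}\frac1{t-\zeta}\le\frac1{t+r}\qquad(0\le t<r\le|\zeta|).$$
Summing over the zeros of $w_j$ and passing to the limit shows that $u_j(z(t))-\log(t+b)$ is nonincreasing on $(0,b)$. By (2.8), its limit as $t\to b$ is at least $-\log2$. Taking $t=a$ yields
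$$u(\xi_{k-1})\ge u_j(\xi_{k-1})\ge\log\frac{a+b}{2}.$$
For $k\ge2$ the left side is $\log\rho_{k-2}$. ∎

Call $\xi_j$ *central* if $u=\ell_j$ near infinity. At most one point of the plane is central, although the orbit might visit it more than once.

**Lemma 2.5.** *If $j\ge1$ and $\xi_j$ is not central, then $\rho_j\le\rho_{j-1}$. In the case of equality, $g_j=u_j-\ell_j$ is harmonic outside $\overline{\Delta_j}$, including at infinity. It then vanishes at infinity, but not identically.*

*Proof.* By (2.5), $g_j$ extends subharmonically to the Riemann sphere minus $\xi_j$, with $g_j(\infty)=\kappa(u_j)$. If this value were negative, Lemma 2.3(b) would make $\xi_j$ central. So $g_j(\infty)\ge0$.

The mean of $g_j$ on $|z-\xi_j|=t$ is nonincreasing in $t$ and is at least $g_j(\infty)$. For $t<\rho_j$ it equals $\log(\rho_{j-1}/t)$, by Lemma 2.3(c),(d). Hence $\rho_j\le\rho_{j-1}$.

In the case of equality, $g_j(\infty)$ and all the means with $t>\rho_j$ are zero. This implies the asserted harmonicity. If $g_j$ vanished near infinity, then $u\le\ell_j$ there by Lemma 2.3(b), and $\xi_j$ would be central by Lemma 2.3(a). ∎

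**Lemma 2.6.** *In every limit orbit of infinite length, $\rho_j\to0$.*

*Proof.* **Step 1. The sequence $\{\rho_j\}$ increases at most once.**

Suppose that $a=\rho_{j-1}<\rho_j=b$. Then $\xi_j$ is central. The point $\xi_{j+1}\ne\xi_j$ is not, so $\rho:=\rho_{j+1}\le b$.

The point of $[\xi_j,\xi_{j+1}]$ at distance $b-\rho$ from $\xi_j$ lies in $\Delta_j\cap\partial\Delta_{j+1}$. At this point, Lemma 2.3(c) and (2.5) give
$$\rho\le\max\{b-\rho,\ a(2-\rho/b)\}.$$
Consequently,
$$\rho_{j+1}\le\max\Big\{\frac b2,\frac{2ab}{a+b}\Big\}<\frac{a+b}2<b. \tag{2.9}$$

Suppose that $k>j$ is the next index with $\rho_k>\rho_{k-1}$. Then $\xi_k$ is central, so $\xi_k=\xi_j$ and $k\ge j+2$. If $k=j+2$, then $\rho_{j+1}=b$, contrary to (2.9). If $k\ge j+3$, then $\rho_{k-2}\le\rho_{j+1}$, and (2.9) contradicts (2.6).

**Step 2. No limit orbit of length at least two has $\rho_0=\rho_1=\rho_2$.**

Suppose otherwise. Write $\{i,j\}=\{1,2\}$, where $\xi_i$ is not central. Let $V$ be the exterior of a large disc containing $\overline{\Delta_1}\cup\overline{\Delta_2}$.

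By Lemma 2.5 and the mean value property, the open set $E=\{z\in V:g_i(z)<0\}$ is unbounded. On $E$ we have $u=\ell_i$. Since $\ell_i=\ell_j$ only on a line, $\xi_j$ is not central either.

Lemma 2.5 therefore applies to $j$, and $u_j\ne\ell_j$ almost everywhere in $V$. By Lemma 2.3(b), $\ell_i=\max(u_j,\ell_j)$ on $E$. Hence $u_j=\ell_i$ on $E$, and by harmonicity throughout $V$. Interchanging $i$ and $j$, we obtain
$$u_1=\ell_2,\qquad u_2=\ell_1\qquad\text{on }V.$$

Now consider
$$f=F-w_1-w_2=R_1-w_2=R_2-w_1.$$
We have $f^{(n)}=F^{(n)}$. A subsequential limit $v$ of $Lf$ satisfies both $v\le\ell_1$ and $v\le\ell_2$ on $V$. Lemma 2.3(a) gives $\ell_1=v=\ell_2$ near infinity, which is impossible.

**Step 3. Conclusion.**

By Step 1, $\rho_j$ has a finite limit. Suppose that it is positive. For each $j\ge1$ choose $\nu(j)\ge j$ so large that, in the corresponding orbit,

- $x_j$ satisfies $C(j,\varepsilon_{\nu(j)})$, as Lemma 2.2 permits;
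- $|r_{j+l}-\rho_{j+l}|<1/j$ for $l=0,1,2$.

Restart that orbit at $x_j$ and normalize it as in (2.4). A subsequence of these new orbits is a limit orbit with three equal step lengths. This contradicts Step 2. ∎

*Proof of Theorem 2.1.* We claim that there are $n_0,J,\varepsilon$ and $\Lambda_0>3^J$ with the following property. If $n\ge n_0$ and $x_0$ satisfies $C(\Lambda_0,\varepsilon)$, then every orbit from $x_0$ has an index $1\le m\le J$ such that
$$r_j\le3^jr_0\quad(0\le j<m),\qquad r_m\le r_0/2. \tag{2.10}$$

Otherwise, for each $\nu$ take a normalized counterexample with $n_0=J=\nu$, $\varepsilon=1/\nu$ and $\Lambda_0=4^\nu$. Follow it while $1/2<r_j\le3^j$ and $j\le\nu$. These iterates remain in $U(0,\Lambda_0)$. Either the inequalities hold for all $j\le\nu$, or they first fail at an index $m$ with $r_m>3^m$.

If the second alternative occurs with the same $m$ for infinitely many $\nu$, we obtain a limit orbit with $\rho_m\ge3\rho_{m-1}$. This contradicts Lemma 2.4. If it does not, a diagonal subsequence gives an infinite limit orbit with every $\rho_j\ge1/2$. This contradicts Lemma 2.6 and proves the claim.

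Set $B=2\cdot3^J$ and $\Lambda=B+\Lambda_0(B+1)$. We apply (2.10) to successive blocks of at most $J$ steps. Inductively, block $l\ge0$ begins with a step of length at most $2^{-l}r_0$ and has total length at most $3^J2^{-l}r_0$. Thus the iterates stay in $U(x_0,Br_0)$, and Lemma 2.2 supplies $C(\Lambda_0,\varepsilon)$ at the start of the next block. The only exception is a step of length zero, in which case the sequence has reached a zero of $F$ and stays there.

Summing the block lengths proves convergence to a point $\alpha$, together with (2.3). Finally, (2.2) gives
$$|F(x_{i+1})|\le M(x_0,Br_0)\,r_i^n\to0,$$
so $F(\alpha)=0$. ∎

**Remark 2.7.** The local results in [1], [10], [11] have explicit constants and hold in Banach spaces. They assume a simple zero and bound derivatives relative to $F'(\alpha)$. Theorem 2.1 is restricted to one complex variable and large $n$, but it proves the existence of a zero and allows multiple or clustered zeros. The derivatives of order less than $n$ enter its hypothesis only through $r_0$.

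For instance, let $F(z)=e^z+P(z)$, where $P$ is any polynomial of degree less than $n$. This includes the function $e^z-1$ of [1, Example 2.8]. Here $M(x_0,\Lambda r_0)/M(x_0,r_0)=e^{(\Lambda-1)r_0}$. Thus, for $n\ge n_0$, the iteration converges whenever its first step has length at most $\varepsilon n/\Lambda$, whatever $P$ may be.

## 3 Global Convergence Analysis of Method (1.3)

For polynomials whose degree is close to $n$, condition (2.1) holds at every scale.

**Theorem 3.1.** *There is an absolute constant $\delta>0$ with the following property. Let $n\ge\max(n_0,3)$, and let $F$ be a nonconstant polynomial of degree $d\le(1+\delta)n$. Then $r(x_0)=\infty$ for at most one $x_0\in\mathbb C$. From every other starting point, (1.3) is well defined, converges to a zero of $F$, and satisfies (2.3).*

*Proof.* Take $\delta=\min\{1/2,\varepsilon/\log\Lambda\}$. If $r(x_0)=\infty$, then $F'$ vanishes to order at least $n-1$ at $x_0$. Two such points would require $d\ge2n-1>3n/2$.

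The cases $d<n$ and $r_0=0$ are immediate. Otherwise $F^{(n)}$ has degree $d-n$, so
$$M(x_0,\Lambda r_0)\le\Lambda^{d-n}M(x_0,r_0)\le e^{\varepsilon n}M(x_0,r_0).$$
Theorem 2.1 applies. ∎

In particular, an error of at most $\eta|x_1-x_0|$, $0<\eta<1$, is reached within $J\lceil\log_2(B/\eta)\rceil$ iterations. This bound does not depend on $n$, $F$ or $x_0$.

We turn to the upper bound in (1.4).

**Theorem 3.2.** *Let $c>2/\sqrt3$. For every sufficiently large $n$ there is a real polynomial $F$ of degree at most $cn$ for which $\{0,1\}$ is an attracting cycle of (1.3). Convergence therefore fails on a nonempty open set of pairs $(F,x_0)$ with $\deg F\le cn$.*

*Proof.* **Step 1. A conformal map.**

Let $\Omega=U^0(0,1)\cup U^0(1,1)$, $h=\sqrt3/2$ and $\zeta=z-1/2$. The Möbius map $\mu=(\zeta+\mathrm ih)/(\zeta-\mathrm ih)$ sends the exterior of $\Omega$ onto the sector $|\arg\mu|<\pi/3$. Hence
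$$\frac{\phi+\mathrm i}{\phi-\mathrm i}=\mu^{3/2}$$
defines a conformal map $\phi$ of that exterior onto $|\phi|>1$, fixing infinity. Differentiation gives
$$\phi'=\frac{3h}2\,\frac{\phi^2+1}{\zeta^2+h^2}.$$
At a boundary point with $\mu=e^{\tau\pm\mathrm i\pi/3}$, this becomes
$$|\phi'|=h\,\frac{2\cosh\tau-1}{\cosh(3\tau/2)}. \tag{3.1}$$
In particular, $|\phi'(-1)|=h>1/c$. Choose a short open arc $\gamma$ of the unit circle, centred at $-1$, such that $c|\phi'|>1$ on $\overline\gamma$.

**Step 2. A density on $\gamma$.**

For $\chi\in C_c^\infty(\gamma)$ put
$$b_j=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ij\theta}\chi(e^{\mathrm i\theta})\,d\theta\qquad(j\ge0).$$
These sequences are dense in the sequence space with norm $\|b\|=\sum_{j\ge0}(1+j)^2|b_j|$.

Indeed, a continuous functional annihilating them is given by coefficients $\lambda_j=O((1+j)^2)$ for which the distribution $\sum_{j\ge0}\lambda_je^{\mathrm ij\theta}$ vanishes on $\gamma$. Its Poisson integral $\sum\lambda_jz^j$ is analytic and tends to zero on $\gamma$. By reflection it vanishes identically. Density follows from the Hahn–Banach theorem.

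Fix a small $\eta>0$, and choose $\chi$, independently of $n$, with
$$\big\|b-(0,\tfrac12,\tfrac12,0,0,\ldots)\big\|<\eta. \tag{3.2}$$
Replacing $\chi(t)$ by $(\chi(t)+\overline{\chi(\bar t)})/2$, we may assume that all $b_j$ are real. Define
$$f_n(z)=\frac1{2\pi\mathrm i}\int_\gamma\frac{t^n\chi(t)}{t-z}\,dt\qquad(z\in\Omega).$$
This function is real on the real axis. For $0\le j\le n$, its Taylor coefficient of $z^{n-j}$ at $0$ is $b_j$. Since $\overline\gamma$ is disjoint from $U(1,1)$, repeated integration by parts gives $f_n=O(n^{-5})$ uniformly on $U^0(1,1)$.

**Step 3. Polynomial approximation.**

Extend $\chi$ by zero to $\partial\Omega$. Fourier expansion in the variable $\phi(t)$ gives the uniformly convergent series
$$t^n\chi(t)=\sum_{k\in\mathbb Z}e_k\phi(t)^k\qquad(t\in\partial\Omega).$$
Parametrize $\gamma$ by $\phi(e^{\mathrm i\theta(\sigma)})=e^{\mathrm i\sigma}$. Then $\theta$ is smooth, $0<\theta'\le c'<c$ for some $c'$, and
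$$e_k=\frac1{2\pi}\int e^{-\mathrm i(k\sigma-n\theta(\sigma))}\chi(e^{\mathrm i\theta(\sigma)})\,d\sigma.$$
For $k>cn$, the phase $\sigma-(n/k)\theta(\sigma)$ has derivative at least $1-c'/c$. Each of its higher derivatives is bounded uniformly in $n$ and $k$. Six integrations by parts give $|e_k|=O(k^{-6})$, uniformly for $k>cn$.

The Cauchy integral of $\phi^k$ over $\partial\Omega$ vanishes in $\Omega$ for $k<0$. For $k\ge0$ it is the Faber polynomial $\Phi_k$, of degree $k$. Faber polynomials are uniformly bounded on a Jordan domain whose boundary has bounded rotation [3, Chapter I, §6]. This applies to $\Omega$, which is bounded by two circular arcs. Therefore
$$P_n=\sum_{0\le k\le cn}e_k\Phi_k\qquad\text{satisfies}\qquad \sup_\Omega|P_n-f_n|=O(n^{-5}).$$
Taking the real parts of the coefficients of $P_n$ preserves this estimate, so we may assume that $P_n$ is real.

**Step 4. The cycle.**

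Put $S(z)=P_n(z)+P_n(1-z)$. Then $S=f_n+O(n^{-5})$ on $U^0(0,1)$. Let $q_j$ be the coefficient of $z^{n-j}$ in $S$ for $0\le j\le n$, and put $q_j=0$ for $j>n$. Cauchy's estimates show that $\|q-b\|\to0$. Thus (3.2) also holds for $q$ when $n$ is large. Set
$$Q(z)=\sum_{j=1}^nq_jz^{-j},\qquad F(z)=Q(1)-S(z).$$
Then $F(1-z)=F(z)$, and the Taylor polynomial at $0$ is
$$w_0(z)=Q(1)-z^nQ(z). \tag{3.3}$$

The function $|Q(e^{\mathrm i\theta})|^2$ is even and lies within $O(\eta)$ of $\cos^2(\theta/2)$ in the $C^2$ norm. For small $\eta$, it is strictly concave on $|\theta|\le\pi/4$, and for $\pi/4\le|\theta|\le\pi$ it is smaller than at $0$. Its only maximum on the circle is therefore at $\theta=0$.

By the maximum principle for the polynomial $z^nQ(z)$, the point $1$ is the only zero of $w_0$ in $U(0,1)$. Also,
$$|w_0'(1)|=|nQ(1)+Q'(1)|\ge n/2$$
for large $n$. By Rouché's theorem, for $x$ near $0$ the nearest zero $T(x)$ of $w_x$ is unique and simple, and so depends analytically on $x$. Since
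$$\partial_xw_x(z)=\frac{F^{(n)}(x)}{(n-1)!}(z-x)^{n-1},$$
we obtain, taking $\eta<1/2$,
$$T(0)=1,\qquad |T'(0)|=\frac{n|q_0|}{|w_0'(1)|}\le2\eta<1.$$
By symmetry, $T(1)=0$ and $|T'(1)|<1$. The cycle is attracting. It persists under small changes of the coefficients of $F$, by Rouché's theorem and the implicit function theorem. ∎

Theorems 3.1 and 3.2 prove (1.4).

In the cycles just constructed, $|w_j|\le2|F(j)|$ on $U(j,1)$ for $j=0,1$. For cycles with such a bound, or even a subexponential one, the constant $2/\sqrt3$ is exact.

**Proposition 3.3.** *Let $0<c<2/\sqrt3$. There is an $\eta>0$ such that, for large $n$, every polynomial of degree at most $cn$ for which $\{0,1\}$ is a cycle of (1.3) satisfies*
$$\max_{j=0,1}\ \max_{U(j,1)}|w_j|\ge e^{\eta n}\max\{|F(0)|,|F(1)|\}.$$

*Proof.* Comparison of power series gives $2\cosh\tau-1\le\cosh(3\tau/2)$. The function $\phi'$ is analytic at infinity and tends to zero at the two corners of $\Omega$. By (3.1) and the maximum principle, $|\phi'|\le h$ outside $\Omega$.

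Let $m=\max_{\overline\Omega}|F|$ and $t>0$. The maximum principle applied to $F/\phi^{\deg F}$ gives
$$|F(z)|\le m(1+ht)^{cn}\qquad(|z-j|\le1+t,\ j=0,1).$$
By Cauchy's estimates,
$$\max_{U(j,1)}|F-w_j|\le m\,\frac{1+t}{t}\Big(\frac{(1+ht)^c}{1+t}\Big)^n.$$
Since $ch<1$, we can fix $t$ and $\eta>0$ so that the right side is at most $me^{-2\eta n}$ for large $n$. The left side of the asserted inequality is then at least $m(1-e^{-2\eta n})$. On the other hand, $w_0(1)=w_1(0)=0$ gives $|F(0)|,|F(1)|\le me^{-2\eta n}$. ∎

**Remark 3.4.** Theorem 3.1 extends neither to $IN_n$ nor to systems.

(i) For $n\ge4$ and $F(z)=z^3-2z+2$ we have $w_i=F$. Thus $IN_n$ consists of ordinary Newton steps, and it is trapped in the classical Newton cycle $\{0,1\}$.

(ii) Let $n\ge3$, fix any norm on $\mathbb C^2$, and consider the system of degree $n$
$$F(z,y)=\big(f(z),\ y-Hz(1-z)\big),\qquad f(z)=z^n+(1-z)\big((-1)^n+3nz\big).$$
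At a point with first coordinate $x$, Taylor truncation replaces $f(z)$ by $f(z)-(z-x)^n$ and leaves the second component unchanged.

For $x\in\{0,1\}$, this truncated polynomial is nonzero at $z=x$. It vanishes at $z=1-x$, where its $z$-derivative has modulus greater than $2n$ and its $x$-derivative has modulus $n$. For large $H$, every other zero of the truncated system has a large second coordinate. Hence $\{(0,0),(1,0)\}$ is an attracting cycle of the nearest-zero iteration.

Theorem 3.1 says nothing about small orders. Our last example treats $n=3$ directly.

**Example 3.5.** We show that $d_3=3$. Let $F$ be a cubic. We may assume that it is monic, has no quadratic term, and that $r_0=1$. Then $w_j(z)=F(z)-(z-x_j)^3$ has coefficient $3x_j$ at $z^2$. Whenever $r_j$ is finite,
$$3|x_j|r_j^2\le|F(x_j)|,\qquad |F(x_{j+1})|=r_j^3. \tag{3.4}$$
Suppose that $\rho=r_1\in(0,\infty]$, and put $s=x_1-x_0$. We can write
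$$w_1(x_1+z)=s^3(1-t_1z)(1-t_2z),\qquad |t_1|,|t_2|\le1/\rho.$$
Thus $3|x_1|\le\rho^{-2}$. Since $F(x_0)=w_1(x_0)-s^3$, (3.4) gives
$$3-\rho^{-2}\le3|x_0|\le|F(x_0)|\le2\rho^{-1}+\rho^{-2}.$$
It follows that $\rho<5/4$. If $\rho\ge4/5$, then $3|x_2|\ge3\rho-\rho^{-2}>0$, and (3.4) yields
$$r_2^2\le\frac{\rho^5}{3\rho^3-1}<\frac{16}{25}.$$
For the last inequality, the quotient first decreases and then increases on $[4/5,5/4]$, and both endpoint values are less than $0.63$.

Applying this at each nonzero step gives
$$r_{j+1}\le\tfrac54r_j,\qquad \min(r_{j+1},r_{j+2})\le\tfrac45r_j.$$
The steps are therefore summable, and the limit is a zero by (3.4).

Finally, the quartic $F(z)=1-z+2z^3-z^4$ satisfies $F(1-z)=F(z)$. Its quadratic Taylor polynomials at $0$ and $1$ are $1-z$ and $z$. Hence $I_3$ has the cycle $\{0,1\}$, and $d_3=3$.
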